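# THE PRICE OF A FAIRNESS GUARANTEE UNDER DISTRIBUTION SHIFT: EXACT CHARACTERIZATION AND CERTIFIED POST-PROCESSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust fair classification asks for a classifier that is fair on every distribution in an uncertainty set. The set is built around the source distribution, which a learner knows only through samples. We determine what such a learner can guarantee. We allow general models of covariate and concept shift with bounded importance weights, and arbitrary partial observations of the target. Among learners whose guarantee needs no assumption on the feature distribution, the optimal asymptotic risk equals the robust optimum over an explicit enlargement of the uncertainty set, its *latent closure*. The lower bound holds on every instance at every sample size, and one learner attains it on all instances. For KL budgets and non-atomic features, the closure has a closed form: any unspent covariate budget is added to the concept budget. A guarantee against covariate shift alone therefore costs exactly as much as one against all joint shifts of the same size. This can raise the error from 0 to nearly 1/2, even with unlimited unlabeled target data. Under smoothness assumptions the gap can last for exponentially many samples. If learning parity with noise is hard, it also persists for efficient learners when the importance weights are one-hidden-layer networks. We complement this with an efficient post-processing algorithm that reaches the optimum for covariate shift when its base predictors are accurate, and remains valid when they are not.

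## 1 INTRODUCTION

A classifier that satisfies statistical parity or equalized odds (Hardt et al., 2016) in one population can violate it in another (Ding et al., 2021). A common remedy is to describe the possible shifts and require fairness under all of them (Mandal et al., 2020; Wang et al., 2020; Rezaei et al., 2021). Our starting point is the work of Anonymous (n.d.). They split the effect of a shift into a *covariate* part, which changes the distribution of the features, and a *concept* part, which changes the distribution of the labels given the features. They model each part by a neural network with its own KL penalty, and post-process a base predictor against the resulting shifts.

The split is attractive because it promises accuracy. A practitioner who expects only covariate shift should not have to pay for concept shift. However, the split is defined through the true conditional distribution of the labels, and the optimality results of Anonymous (n.d.) assume that this distribution is known. This leaves a basic question open: *given a model of the shift and only samples, how accurate can a classifier be if its fairness on the target is guaranteed?*

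The answer is in general not the optimum of the robust problem. Label variation that looks like noise may be a fine-grained function of the features. In that case, reweighting the features changes the apparent conditional distribution of the labels. A learner must guard against every such explanation that it cannot refute. Arguments of this kind are known to give impossibility results (Ben-David & Urner, 2012; Shah & Peters, 2020; Barber, 2020). We show that, suitably formulated, they are the *only* obstruction, and this yields an exact answer. Appendix A discusses earlier work.

**Our Contributions.** The results cover multi-class problems, any number of groups, and both attribute-aware and attribute-blind classifiers.

- In Section 3.1, we prove that the optimal risk of a valid learner is the robust optimum over the latent closure (Theorem 3.2). The one statement covers domain generalization, domain adaptation, and targets with missing attributes.
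- In Section 3.2, we compute the closure for separate covariate and concept budgets. Covariate budget converts into concept budget one for one, and there is no conversion in the other direction.
- In Section 3.3, we study the two usual restrictions on shifts. Smoothness closes the gap in the limit, but can require exponentially many samples. Small neural networks leave a gap between efficient and inefficient learners.
- In Section 4, we give the learner that attains the optimum in general, and an efficient post-processing algorithm for covariate shift without target data.

## 2 PRELIMINARIES

Features $X$ take values in a complete separable metric space $\mathcal X$. The labels $S=(A,Z,Y)$ take values in a finite set $\mathcal S$. Here $A$ is the group, $Y$ is one of $K\ge2$ classes, and $Z$ is the conditioning variable of the fairness criterion. We call $B=(A,Z)$ the *cell*, and write $\mathcal B$ for the set of cells.

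A randomized classifier is a measurable map $h:\mathcal X\to\Delta(\mathcal Y)$, which predicts $\widehat Y\sim h(X)$. Its risk on the source distribution $p$ is $R_p(h)=\mathbb E_p[\ell(Y,\widehat Y)]$, where $\ell$ takes values in $[0,1]$. We write $\nu(g)$ for $\int g\,d\nu$.

### 2.1 Group Fairness Definitions

We use the family of criteria considered by Anonymous (n.d.).

**Definition 2.1.** Fix a set $\mathcal C$ of pairs $(k,z)$. For an index $j=(k,z,a,a')$ with $(k,z)\in\mathcal C$, let
$$\Delta_j(h;q)=\mathbb E_q[h_k(X)\mid B=(a,z)]-\mathbb E_q[h_k(X)\mid B=(a',z)].$$
The *violation* of $h$ on $q$ is $V_q(h)=\max_j\Delta_j(h;q)$.

A constant $Z$ gives statistical parity, and $Z=Y$ gives equal opportunity and equalized odds. We fix a tolerance $\alpha\in(0,1]$. The *robust optimum* over a set $\mathcal Q$ of distributions is
$$R^*(\mathcal Q)=\inf\{R_p(h): V_{q'}(h)\le\alpha\text{ for all }q'\in\mathcal Q\}.$$

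Let $h_{\rm const}$ be a constant classifier. Linearity in $h$ gives the following.

**Fact 2.2.** *For $t\in[0,1]$, the classifier $th+(1-t)h_{\rm const}$ has violation $tV_q(h)$ on every $q$, and risk at most $R_p(h)+1-t$.*

### 2.2 Shift Models and Valid Learners

At a point $x$, a source and a target are described by a triple $\theta=(\eta,\eta',w)$. It consists of the source label distribution, the target label distribution, and the importance weight. A *mechanism* assigns such a triple to each $x$.

**Definition 2.3.** A *shift model* consists of

- a compact set $\Theta\subseteq\Delta(\mathcal S)\times\Delta(\mathcal S)\times[0,\gamma]$, with $\gamma>1$;
- a class $\mathcal M$ of measurable mechanisms $m:\mathcal X\to\Theta$;
- a budget, given by a continuous $c:\Theta\to\mathbb R^D$ and a closed set $\mathcal D\subseteq\mathbb R^D$.

An *instance* is any feature distribution $p_X$ together with a mechanism $m=(\eta,\eta',w)\in\mathcal M$ such that $\mathbb E_{p_X}[c(m(X))]\in\mathcal D$. Its source and target are
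$$p(dx,s)=\eta_s(x)\,p_X(dx),\qquad q(dx,s)=w(x)\,\eta'_s(x)\,p_X(dx).$$
The coordinates of $c$ include $w$ and $w\eta'(b)$ for each cell $b$. The set $\mathcal D$ enforces $\mathbb E[w]=1$ and $q(b)\ge\pi$, for a fixed $\pi>0$.

Covariate shift is the restriction $\eta'=\eta$. Concept shift, which includes noisy group labels, is the restriction $w=1$. Smoothness and parametric assumptions are restrictions on $\mathcal M$. So is attribute awareness, which requires $\eta(x)$ and $\eta'(x)$ to agree with the group recorded in $x$.

The *trace* of $\mathcal M$ on $x_{1:N}$ is $\mathcal M(x_{1:N})=\{(m(x_1),\dots,m(x_N)):m\in\mathcal M\}$. We assume that all traces are closed, and that some countable subclass $\mathcal M_0$ is dense in every trace. This holds for the class of all measurable maps, for Lipschitz classes, and for classes continuously parameterized by a compact subset of a Euclidean space.

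What the learner sees of the target is specified by a *view* $\psi$, a measurable map from $\mathcal X\times\mathcal S$ to a complete separable metric space. A constant $\psi$ means no target data. The view $\psi=X$ gives unlabeled target data, and $\psi=(X,Y)$ gives target data without the sensitive attribute.

**Definition 2.4.** A *learner* receives $n$ samples from $p$, $n$ samples from $\psi\sharp q$, and a random seed, all independent. It returns a classifier $\hat h$, jointly measurable in these inputs and $x$. It is *$\delta$-valid* if $\mathbb P(V_q(\hat h)\le\alpha)\ge1-\delta$ on every instance.

Fix an instance with source $p$ and target $q$. Its *uncertainty set* $\mathcal Q$ consists of the targets $q'$ of all instances with source $p$ and $\psi\sharp q'=\psi\sharp q$. Someone who knew $p$ and $\psi\sharp q$ exactly could achieve risk $R^*(\mathcal Q)$.

## 3 THE PRICE OF A FAIRNESS GUARANTEE

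### 3.1 The Optimal Risk

We enlarge the model by letting $\theta$ be random given $X$, provided that no finite sample reveals the randomness.

**Definition 3.1.** For a law $\mu$ of $(X,\theta)$, let
$$p_\mu(dx,s)=\mathbb E_\mu[\eta_s\mathbb 1\{X\in dx\}],\qquad q_\mu(dx,s)=\mathbb E_\mu[w\eta'_s\mathbb 1\{X\in dx\}].$$
We call $\mu$ *interpolable* if, for every $N$, i.i.d. draws from $\mu$ satisfy $\theta_{1:N}\in\mathcal M(X_{1:N})$ almost surely. The *latent closure* of $\mathcal Q$ is
$$\overline{\mathcal Q}=\{q_\mu:\ \mu\text{ interpolable},\ \mu(c)\in\mathcal D,\ p_\mu=p,\ \psi\sharp q_\mu=\psi\sharp q\}.$$

Taking $\theta=m(X)$ shows that $\mathcal Q\subseteq\overline{\mathcal Q}$.

**Theorem 3.2.** *Fix any shift model, view and fairness criterion.*

*(a) For every $n$, every $\delta$-valid learner and every instance,*
$$\mathbb E[R_p(\hat h)]\ \ge\ R^*(\overline{\mathcal Q})-\frac{\delta}{\alpha+\delta}.$$

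*(b) Algorithm 1 is $\delta_n$-valid with $\delta_n\le Ce^{-\sqrt n/C}$, where $C$ does not depend on the instance. On every instance, its output satisfies*
$$\lim_{n\to\infty}\mathbb E[R_p(\hat h_n)]=R^*(\overline{\mathcal Q}).$$

Part (a) is stronger than a minimax bound. It applies to each instance, however simple, and even to a learner that was designed with that instance in mind. Together, the two parts say that the cost of having samples instead of distributions, as $n\to\infty$ and $\delta\to0$, is exactly $R^*(\overline{\mathcal Q})-R^*(\mathcal Q)$.

### 3.2 Covariate Budget Becomes Concept Budget

Anonymous (n.d.) measure the two parts of a shift by
$$\mathrm{cov}(q')=D_{\rm KL}(p_X\|q'_X),\qquad \mathrm{con}(q')=\mathbb E_{p_X}\big[D_{\rm KL}(p_{S|X}\|q'_{S|X})\big].$$
The *KL model* is the constrained form of these penalties. It has $\Theta=\{(\eta,\eta',w):\eta/\gamma\le w\eta'\le\gamma\eta\}$, all measurable mechanisms, and the budgets
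$$\mathbb E[-\ln w]\le\rho_{\rm cov},\qquad \mathbb E[D_{\rm KL}(\eta\|\eta')]\le\rho_{\rm con}.$$
Both integrands are continuous on $\Theta$.

Let $\mathcal P$ be the set of distributions $q'$ with $1/\gamma\le dq'/dp\le\gamma$, cell masses at least $\pi$, and $\psi\sharp q'=\psi\sharp q$. The uncertainty set is then
$$\mathcal Q=\{q'\in\mathcal P:\ \mathrm{cov}(q')\le\rho_{\rm cov},\ \ \mathrm{con}(q')\le\rho_{\rm con}\}.$$

**Corollary 3.3.** *In the KL model, if $p_X$ has no atoms, then*
$$\overline{\mathcal Q}=\Big\{q'\in\mathcal P:\ \mathrm{cov}(q')\le\rho_{\rm cov},\ \ \mathrm{con}(q')\le\rho_{\rm con}+\underbrace{\rho_{\rm cov}-\mathrm{cov}(q')}_{\text{unspent covariate budget}}\Big\}.$$

A single continuous feature makes $p_X$ non-atomic. The corollary shows that the two kinds of assumption behave differently. (1) *Ruling out covariate shift is fully rewarded.* If $\rho_{\rm cov}=0$, then $\overline{\mathcal Q}=\mathcal Q$. (2) *Ruling out concept shift earns nothing.* Suppose $\rho_{\rm con}=0$ and $\rho_{\rm cov}=\rho$, there is no target data, and $p(b)\ge\gamma\pi$ for all cells. Then $\overline{\mathcal Q}$ is the whole joint ball
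$$\mathcal J_\rho(p)=\{q':\ 1/\gamma\le dq'/dp\le\gamma,\ \ D_{\rm KL}(p\|q')\le\rho\}.$$

The resulting loss can be almost all of the accuracy.

**Example 1.** Let $A$ and $Y$ be independent fair bits, let $U$ be independent and uniform on $[0,1]$, and let $X=(Y,U)$. Use statistical parity and the 0-1 loss, with $\rho_{\rm con}=0$, $\rho_{\rm cov}=\rho>0$ and $\pi\le1/(2\gamma)$. Let $q=p$, and let $\psi$ be either constant or $X$.

The group is independent of $X$ under every covariate shift. The perfect classifier is therefore exactly fair on $\mathcal Q$, and $R^*(\mathcal Q)=0$.

Now put $\kappa=\min\{1-1/\gamma,\sqrt{1-e^{-2\rho}}\}$. Let $dq'/dp$ equal $1+\kappa$ when $A=Y$, and $1-\kappa$ otherwise. Then $q'_X=p_X$ and $\mathrm{con}(q')=-\frac12\ln(1-\kappa^2)\le\rho$, so $q'\in\overline{\mathcal Q}$. Write $t_y=\mathbb E[h_1(X)\mid Y=y]$. Every classifier has $V_{q'}(h)=\kappa|t_1-t_0|$ and $R_p(h)=(1-t_1+t_0)/2$. Hence
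$$R_p(h)\ge\frac12\Big(1-\frac{V_{q'}(h)}{\kappa}\Big),\qquad\text{and so}\qquad R^*(\overline{\mathcal Q})\ge\frac12\Big(1-\frac\alpha\kappa\Big).\tag{1}$$
For $\gamma=2$, $\rho=0.05$ and $\alpha=0.01$, this error exceeds 48%.

Corollary 3.3 also bears on evaluation. Mandal et al. (2020) and Anonymous (n.d.) test robustness by reweighting labeled test points. When the points have distinct features, these weights can depend on the labels, so the test probes joint shifts. The corollary shows that this harder test is the appropriate one even when only covariate shift is claimed.

### 3.3 Smooth and Neural Shift Models

Restricting the mechanisms can close the gap in the limit. We equip $\Theta$ with the maximum norm.

**Proposition 3.4.** *If $\mathcal M$ is the class of $L$-Lipschitz maps $\mathcal X\to\Theta$, then $\overline{\mathcal Q}=\mathcal Q$ on every instance.*

The next result shows that a restriction gives no protection against $q_\mu$ as long as the class can interpolate many more than $n^2$ draws from $\mu$. It is the quantitative form of Theorem 3.2(a).

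**Theorem 3.5.** *Let $\mu$ be any law of $(X,\theta)$ with $\mu(c)\in\mathcal D$, and let $\beta_N=\mathbb P_{\mu}(\theta_{1:N}\notin\mathcal M(X_{1:N}))$. Run a $\delta$-valid learner on data from $p_\mu$ and $\psi\sharp q_\mu$, and let $\bar h(x)=\mathbb E[\hat h(x)]$. Then, for every $N$,*
$$V_{q_\mu}(\bar h)\le\alpha+\delta+\beta_N+\frac{Cn}{\sqrt N},$$
*where $C$ depends only on $\gamma$, $\pi$ and the law of $c(\theta)$.*

**Example 2.** In Example 1, let $U$ be uniform on $\{0,1\}^d$, with metric $|y-y'|+\|u-u'\|_1/d$. Restrict the mechanisms to be $8\gamma$-Lipschitz. Every $\delta$-valid learner with $n=o(e^{d/40})$ samples has expected error at least $\frac12(1-(\alpha+\delta)/\kappa)-o(1)$.

Small neural networks cannot interpolate that many points. For them the obstruction is computational. We use the standard *learning parity with noise* (LPN) assumption (Blum et al., 1993). It states that, for each fixed noise rate in $(0,1/2)$ and a uniform secret $\sigma\in\{0,1\}^r$, polynomial-size circuits have advantage $o(1)$ in distinguishing samples $(u,\langle\sigma,u\rangle\oplus\text{noise})$, with $u$ uniform, from uniform samples.

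A learner is *efficient* if its prediction is computed from the sample, the seed and $x$ by a randomized circuit of size polynomial in $d$.

**Theorem 3.6.** *Assume LPN, and fix $\alpha,\delta,\gamma,\pi$ and $\rho>0$. For each $d$, let $p_0$ be any distribution of $(X_0,S)$, where $X_0$ has at most $d$ bits and all cell masses are at least $\gamma\pi$. Form $p$ by appending $d$ independent uniform bits $U$ to the features.*

*Consider an efficient learner without target data. Suppose it is $\delta$-valid for the instances of the KL model with $\rho_{\rm cov}=\rho$ and $\rho_{\rm con}=0$ in which $w$ is a one-hidden-layer ReLU network of width at most $d$. Then, as $d\to\infty$,*
$$\mathbb E[R_p(\hat h)]\ge R^*(\mathcal J_\rho(p))-\frac\delta{\alpha+\delta}-o(1).$$

So for an efficient learner, guarding against small networks costs as much as guarding against every joint shift. The networks in the proof read only the irrelevant features $U$.

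Inefficient learners do not face this barrier. The networks have polynomial pseudo-dimension (Bartlett et al., 2019), so polynomially many samples estimate the violation of a fixed classifier uniformly over them. Consider the learner that returns $h(y,u)=y$ if all these estimates are at most $\alpha/2$, and $h_{\rm const}$ otherwise. It is valid, and on the distribution of Example 2 it has error 0 with high probability.

## 4 LEARNING CERTIFIED ROBUST FAIR CLASSIFIERS

### 4.1 An Optimal Learner for Every Model

We fix three sequences in advance. The sequences $(F_l)$ and $(E_l)$ enumerate countable algebras that generate the Borel sets of $\mathcal X\times\mathcal S$ and of the range space of $\psi$. The sequence $(h^{(i)})$ starts with $h_{\rm const}$, and enumerates the rational-valued simple classifiers over a countable generating algebra of $\mathcal X$. It is dense among classifiers in $L^1(p_X)$, for every $p_X$.

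---
**Algorithm 1** Learning by Elimination

1. Set $\varepsilon_n=n^{-1/4}$. If $2\varepsilon_n/\pi>\alpha$, return $h_{\rm const}$.
2. For $m\in\mathcal M_0$, let $\nu_m$ be the empirical law of $(X_i,m(X_i))$ over the source sample.
3. Call $m$ *plausible* if $\nu_m(c)$ is within $\varepsilon_n$ of $\mathcal D$ in maximum norm and, for all $l\le n$, both $p_{\nu_m}(F_l)$ and $q_{\nu_m}(\psi\in E_l)$ are within $\varepsilon_n$ of the observed frequencies.
4. For $i\le n$, *accept* $h^{(i)}$ if $V_{q_{\nu_m}}(h^{(i)})\le\alpha-2\varepsilon_n/\pi$ for all plausible $m$.
5. Return the first accepted classifier of least empirical risk.
---

The measure $q_{\nu_m}$ need not have mass one, which does not affect conditional expectations. The search over $m$ is allowed to overfit. The proof shows that, in the limit, overfitting produces nothing outside $\overline{\mathcal Q}$, so it costs only what every valid learner must pay. We make no claim about the running time or the convergence rate of this algorithm.

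### 4.2 Efficient Post-Processing

We now reach the benchmark $R^*(\mathcal J_\rho(p))$ of Corollary 3.3 and Theorem 3.6 efficiently. Following Xian & Zhao (2024), we start from two fixed predictors. The first, $\hat r:\mathcal X\to[0,1]^K$, estimates $r_k(x)=\mathbb E[\ell(Y,k)\mid X=x]$. The second, $\hat\eta:\mathcal X\to\Delta(\mathcal B)$, estimates $p_{B|X}$. Their errors are
$$e_r=\mathbb E\|\hat r(X)-r(X)\|_\infty,\qquad e_\eta=\mathbb E\,D_{\rm TV}(\hat\eta(X),p_{B|X}).$$
Every source in the KL model has cell masses at least $\pi_0=\pi/\gamma$. Put $\Lambda=2\gamma^2/\pi_0$.

The worst joint shift depends only on the laws of the pairs $(h_k(X),B)$, so it can be found from histograms. Call a random variable $v$ a *feasible weight* if $1/\gamma\le v\le\gamma$, $\mathbb Ev=1$ and $\mathbb E[-\ln v]\le\rho$. For a pair $(H,B)$ with $H\in[0,1]$, and an index $j$ with cells $b=(a,z)$ and $b'=(a',z)$, the *weighted disparity* is
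$$\frac{\mathbb E[vH\mathbb 1\{B=b\}]}{M_b}-\frac{\mathbb E[vH\mathbb 1\{B=b'\}]}{M_{b'}},\qquad M_b=\mathbb E[v\mathbb 1\{B=b\}].\tag{2}$$

**Pessimization.** Let $\lfloor\cdot\rfloor_\tau$ round down to a multiple of $\tau$. Given $h$ and a sample of $(X,B)$, form the histogram of $(\lfloor h_k(X)\rfloor_\tau,B)$ for each $k$. If some cell has frequency below $\pi_0/2$, the whole algorithm stops and returns $h_{\rm const}$. Otherwise, we find an index $j$ and a feasible table $v(H,B)$ whose value (2) is within $\tau$ of the maximum. We set $v=1$ on empty bins.

To find them, we guess the denominators, as in Mandal et al. (2020). Confine $M_b$ and $M_{b'}$ to intervals of a geometric grid of ratio $1+\tau/2$ in $[\pi_0/(2\gamma),1]$, and replace them in (2) by the left endpoints. This changes (2) by at most $\tau/2$. Each of the polynomially many guesses gives a convex program in $O(|\mathcal B|/\tau)$ variables.

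---
**Algorithm 2** Certified Robust Post-Processing

Set $T=\lceil\ln K/\tau^2\rceil$, $\Gamma=1+\Lambda/\alpha$, and $e_n=|\mathcal B|\sqrt{2\ln(2K/\delta)/n}$.

1. For $t=1,\dots,T$:
   - Let $h^t(x)=\mathrm{softmax}\big(-\Gamma^{-1}\sqrt{2\ln K/T}\,\sum_{t'<t}g^{t'}(x)\big)$.
   - Draw a fresh unlabeled batch, and give each point a synthetic cell $\tilde B\sim\hat\eta(X)$. Pessimize $h^t$ on this batch to get $j$, $v$, denominators $M_b,M_{b'}$, and the value $\widehat V^t$ of (2).
   - Let $u^t(x)\in\mathbb R^K$ vanish except in the class $k$ of the index $j$, where
   $$u^t_k(x)=\frac{\hat\eta_b(x)\,v(\lfloor h^t_k(x)\rfloor_\tau,b)}{M_b}-\frac{\hat\eta_{b'}(x)\,v(\lfloor h^t_k(x)\rfloor_\tau,b')}{M_{b'}}.$$
   - Set $g^t=\hat r+\alpha^{-1}\mathbb 1\{\widehat V^t>\alpha\}\,u^t$.
2. Pessimize $h^\circ=\frac1T\sum_th^t$ on $n$ labeled samples. Let $V^+$ be the value found plus $\tau+\Lambda(\tau+e_n)$.
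3. Return $sh^\circ+(1-s)h_{\rm const}$, where $s=\min\{1,\alpha/V^+\}$.
---

**Theorem 4.1.** *Consider the KL model with $\rho_{\rm cov}=\rho$ and $\rho_{\rm con}=0$, and let $\tau,\delta\in(0,1)$. Use unlabeled batches of a sufficiently large size $O((|\mathcal B|/\tau+\ln(KT/\delta))/\tau^2)$. For any predictors, Algorithm 2 is $\delta$-valid. With probability at least $1-2\delta$,*
$$R_p(\hat h)\le R^*(\mathcal J_\rho(p))+2e_r+\frac C\alpha\Big(e_\eta+\tau+\sqrt{\frac{\ln(2K/\delta)}n}\Big),$$
*where $C$ is polynomial in $\gamma/\pi$.*

Neither the number of rounds nor the sample sizes depend on the feature space. Errors in the predictors affect only the risk.

## REFERENCES

S. Agarwal, A. Deshpande, R. Rajaraman, and R. Sundaram. Optimal Fair Learning Robust to Adversarial Distribution Shift. *ICML*, 2025.

Anonymous. Group Fairness Under Distribution Shifts: Analysis and Robust Post-Processing. Manuscript under double-blind review, n.d.

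R. F. Barber. Is Distribution-Free Inference Possible for Binary Regression? *Electronic Journal of Statistics*, 2020.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-Tight VC-Dimension and Pseudodimension Bounds for Piecewise Linear Neural Networks. *JMLR*, 2019.

S. Ben-David and R. Urner. On the Hardness of Domain Adaptation and the Utility of Unlabeled Target Samples. *ALT*, 2012.

A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic Primitives Based on Hard Learning Problems. *CRYPTO*, 1993.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Coston et al. Fair Transfer Learning with Missing Protected Attributes. *AIES*, 2019.

J.-C. Deville and C.-E. Särndal. Calibration Estimators in Survey Sampling. *JASA*, 1992.

F. Ding, M. Hardt, J. Miller, and L. Schmidt. Retiring Adult: New Datasets for Fair Machine Learning. *NeurIPS*, 2021.

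D. L. Donoho. One-Sided Inference about Functionals of a Density. *Annals of Statistics*, 1988.

J. Duchi, T. Hashimoto, and H. Namkoong. Distributionally Robust Losses for Latent Covariate Mixtures. *Operations Research*, 2023.

S. Giguere et al. Fairness Guarantees under Demographic Shift. *ICLR*, 2022.

A. Gollakota, A. R. Klivans, and P. K. Kothari. A Moment-Matching Approach to Testable Learning and a New Characterization of Rademacher Complexity. *STOC*, 2023.

M. Hardt, E. Price, and N. Srebro. Equality of Opportunity in Supervised Learning. *NeurIPS*, 2016.

X. Hou and L. Zhang. Finite-Sample and Distribution-Free Fair Classification: Optimal Trade-off Between Excess Risk and Fairness, and the Cost of Group-Blindness. arXiv:2410.16477, 2024.

J. Huang and B. Juba. Near-Optimal Cryptographic Hardness of Learning With Homogeneous Halfspaces Under Gaussian Marginals. arXiv:2604.26446, 2026.

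M. Kang et al. Certifying Some Distributional Fairness with Subpopulation Decomposition. *NeurIPS*, 2022.

M. Kearns, S. Neel, A. Roth, and Z. S. Wu. Preventing Fairness Gerrymandering: Auditing and Learning for Subgroup Fairness. *ICML*, 2018.

M. Kearns and L. Valiant. Cryptographic Limitations on Learning Boolean Formulae and Finite Automata. *Journal of the ACM*, 1994.

J. Liu, D. Qiao, Y. Zhang, and X. Chen. Certify or Refuse: A Cross-Model Map for Selective Risk Control with Coverage Floors under Covariate Shift. arXiv:2608.10893, 2026.

D. Mandal, S. Deng, S. Jana, J. M. Wing, and D. Hsu. Ensuring Fairness Beyond the Training Data. *NeurIPS*, 2020.

P. Massart. The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality. *Annals of Probability*, 1990.

A. Rezaei, A. Liu, O. Memarrast, and B. D. Ziebart. Robust Fairness Under Covariate Shift. *AAAI*, 2021.

R. D. Shah and J. Peters. The Hardness of Conditional Independence Testing and the Generalised Covariance Measure. *Annals of Statistics*, 2020.

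M. Talagrand. The Glivenko–Cantelli Problem. *Annals of Probability*, 1987.

S. Wang et al. Robust Optimization for Fairness with Noisy Protected Groups. *NeurIPS*, 2020.

R. Xian and H. Zhao. A Unified Post-Processing Framework for Group Fairness in Classification. arXiv:2405.04025, 2024.

Y. Yang, A. K. Kuchibhotla, and E. Tchetgen Tchetgen. Doubly Robust Calibration of Prediction Sets under Covariate Shift. arXiv:2203.01761, 2022.

## A RELATED WORK

**Fairness Under Distribution Shifts.** Anonymous (n.d.) and Agarwal et al. (2025) bound the effect of a shift on optimal fair classifiers at the population level. Algorithms exist for particular shifts, with target data (Coston et al., 2019; Rezaei et al., 2021) and without (Mandal et al., 2020; Wang et al., 2020). Giguere et al. (2022) and Kang et al. (2022) give certificates for particular shift models. Hou & Zhang (2024) obtain distribution-free guarantees and minimax rates in the absence of shift. To our knowledge, the optimal risk of a valid learner under shift has not been identified before.

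**Limits of Distribution-Free Inference.** Duchi et al. (2023) use robustness to covariate shift as a less conservative alternative to joint robustness, and show that its statistical cost grows with the dimension. Impossibility results under unknown covariate shift are known for domain adaptation (Ben-David & Urner, 2012), prediction sets (Yang et al., 2022) and selective risk certificates (Liu et al., 2026). Theorem 3.2 adds an exact value with a matching learner, for every model and instance. The closest result in form is that of Barber (2020), who bounds the length of distribution-free confidence intervals for binary regression instance by instance.

**Techniques.** Resampling from a large finite pool is a standard lower-bound device (Barber, 2020; Gollakota et al., 2023). We combine it with the calibration weights of Deville & Särndal (1992) to meet the budgets exactly. The principle that valid inference sees only a closure of the model goes back at least to Donoho (1988). Interpolability is modeled on the almost-sure shattering that Talagrand (1987) used to characterize and quantify the failure of uniform convergence. Lemma B.1 is a relative of his results, and we prove it directly.

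Theorem 3.6 uses the idea of placing a decryption function in the function class (Kearns & Valiant, 1994). Auditing subgroup fairness is known to be hard (Kearns et al., 2018; Huang & Juba, 2026), whereas our result identifies the accuracy that an efficient learner must give up. Algorithm 2 follows the no-regret approach of Mandal et al. (2020). Mixing with a constant classifier is used in the same way by Anonymous (n.d.).

## B PROOFS FOR SECTION 3.1

We first prove Theorem 3.5, which implies the lower bound.

*Proof of Theorem 3.5.* Below, $C$ denotes constants with the stated dependence. We may assume $n\le\sqrt N$.

**Step 1: a finitely supported instance.** Draw a *pool* of $N$ i.i.d. pairs $(X_i,\theta_i)\sim\mu$. Let $c_i=c(\theta_i)$, with mean $\bar c$ and covariance $\Sigma$. Let $\hat c$ and $\hat\Sigma$ be the empirical mean and covariance. With $+$ denoting the pseudoinverse, define
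$$\lambda_i=\frac1N\Big(1-(c_i-\hat c)^\top\hat\Sigma^+(\hat c-\bar c)\Big),\qquad \varepsilon=\max_i|N\lambda_i-1|.$$
Almost surely, every $c_i-\bar c$ lies in the range of $\Sigma$. By Chebyshev's inequality, $\hat\Sigma\succeq\Sigma/2$ except with probability $C/N$. In that case the two matrices have the same range, so
$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ic_i=\hat c-\hat\Sigma\hat\Sigma^+(\hat c-\bar c)=\bar c,\qquad\varepsilon\le C\|\hat c-\bar c\|.$$

Let $G$ be the event that $\hat\Sigma\succeq\Sigma/2$, $\varepsilon\le1$, and $\theta_{1:N}\in\mathcal M(X_{1:N})$. Since $\mathbb E\|\hat c-\bar c\|^2\le C/N$,
$$\mathbb P(G^c)\le\beta_N+C/N,\qquad\mathbb E[\varepsilon^2\mathbb 1_G]\le C/N.$$
On $G$, choose $m\in\mathcal M$ with $m(X_i)=\theta_i$ for all $i$. The feature distribution $\sum_i\lambda_i\delta_{X_i}$ and the mechanism $m$ form an instance, because $\bar c\in\mathcal D$. Its source and target are $p_\nu$ and $q_\nu$, where $\nu=\sum_i\lambda_i\delta_{(X_i,\theta_i)}$.

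**Step 2: an experiment.** Fix $j=(k,z,a,a')$. The following experiment reads a stream of pairs $(X,\theta)$.

- To make a source sample, read a pair and draw $S\sim\eta$. Do this $n$ times.
- To make a target view, read pairs, accepting each with probability $w/\gamma$. At the first acceptance, draw $S\sim\eta'$ and record $\psi(X,S)$. Do this $n$ times.
- To make a test point $X^a$, read pairs until one is accepted, using acceptance probability $w\eta'(a,z)/\gamma$. Make $X^{a'}$ in the same way.
- Run the learner and output $O=\hat h_k(X^a)-\hat h_k(X^{a'})\in[-1,1]$.

On an i.i.d. stream from $\mu$, the output $O_\mu$ has mean $\Delta_j(\bar h;q_\mu)$. On an i.i.d. stream from $\nu$, for a pool in $G$, the output $O_\nu$ has conditional mean $\mathbb E[\Delta_j(\hat h;q_\nu)]$. By validity, this is at most $\alpha+\delta$.

Let $J$ be the number of pairs read from the $\mu$-stream. It is a sum of independent geometric variables, so
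$$\mathbb EJ\le n+\gamma n+2\gamma/\pi,\qquad\mathbb EJ^2\le2(\mathbb EJ)^2\le Cn^2.$$

**Step 3: coupling the streams.** Let $\zeta_1,\zeta_2,\dots$ be the $\mu$-stream, and let $I_1,I_2,\dots$ be independent uniform indices in $\{1,\dots,N\}$. Fill position $i$ of the pool with $\zeta_t$, where $t$ is the first time that $I_t=i$. The pool is then i.i.d. from $\mu$ and independent of the indices. Reading it at $I_1,I_2,\dots$ reproduces the $\mu$-stream until an index repeats.

On $G$ we have $\lambda_i\ge(1-\varepsilon)/N$. So we obtain an i.i.d. $\nu$-stream by replacing each index, independently with probability $\varepsilon$, by a draw from a suitable residual distribution.

Use the same internal randomness in both experiments. The outputs agree unless a repeat or a replacement occurs in the first $J$ steps. Since $J$ is independent of the indices,
$$\mathbb P(G,\ O_\mu\ne O_\nu)\le\frac{\mathbb EJ^2}{2N}+\mathbb E[J\varepsilon\mathbb 1_G]\le\frac{Cn}{\sqrt N},$$
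where the last step uses Cauchy–Schwarz. Therefore
$$\Delta_j(\bar h;q_\mu)=\mathbb EO_\mu\le\alpha+\delta+\mathbb P(G^c)+2\,\mathbb P(G,\ O_\mu\ne O_\nu).$$
Maximizing over $j$ completes the proof. □

*Proof of Theorem 3.2(a).* Let $\bar h$ be the mean output of the learner on the given instance. Then $R_p(\bar h)=\mathbb E[R_p(\hat h)]$.

Every $\mu$ in the definition of $\overline{\mathcal Q}$ gives the data the same distribution as this instance does, and has $\beta_N=0$ for all $N$. Letting $N\to\infty$ in Theorem 3.5 gives $V_{q'}(\bar h)\le\alpha+\delta$ for all $q'\in\overline{\mathcal Q}$. Now apply Fact 2.2 with $t=\alpha/(\alpha+\delta)$. □

The upper bound rests on a description of the limits of overfitting. Call a function $g(x,\theta)$ *regular* if it is bounded, measurable in $x$, and continuous in $\theta$.

**Lemma B.1.** *Let $X_1,X_2,\dots$ be i.i.d. from $p_X$. Let $m_n$ be a random element of $\mathcal M_0$, which may depend on the data in any way, and let $\nu_n=\frac1n\sum_{i\le n}\delta_{(X_i,m_n(X_i))}$. Every subsequence has a further subsequence for which there is a random law $\mu$ with the following properties.*

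*(i) For any finitely many regular functions $g$, the integrals $\nu_n(g)$ converge jointly in distribution to the integrals $\mu(g)$.*

*(ii) Almost surely, $\mu$ is interpolable.*

*Proof.* The mean measures $\mathbb E\nu_n$ have $X$-marginal $p_X$, and $\Theta$ is compact, so these measures are tight. By Markov's inequality and Prokhorov's theorem, the laws of the random measures $\nu_n$ are tight for the weak topology. Let $\mu$ be a subsequential limit in distribution. The $X$-marginals of $\nu_n$ converge weakly to $p_X$ almost surely, so $\mu$ has $X$-marginal $p_X$ almost surely.

Fix $N$, a regular function $g$ on $\mathcal X^N\times\Theta^N$, and $\epsilon>0$. The map $x\mapsto g(x,\cdot)$ is bounded and measurable into the separable Banach space $C(\Theta^N)$. Approximate it in $L^1(p_X^{\otimes N})$ by a simple function, and then approximate the indicators by bounded continuous functions. This gives a bounded continuous $\phi$ such that $e(x)=\sup_\theta|g(x,\theta)-\phi(x,\theta)|$ has mean at most $\epsilon$ under $p_X^{\otimes N}$.

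At most a fraction $N^2/n$ of all $N$-tuples of sample indices contain a repetition. Hence
$$\mathbb E\,|\nu_n^{\otimes N}(g-\phi)|\le\epsilon+\|e\|_\infty N^2/n,\qquad|\mu^{\otimes N}(g-\phi)|\le\epsilon\ \text{ a.s.}$$
The first bound holds however $m_n$ is chosen, because $e$ depends only on $x$. The map $\nu\mapsto\nu^{\otimes N}(\phi)$ is weakly continuous, and $\epsilon$ is arbitrary. So $\nu_n^{\otimes N}(g)\to\mu^{\otimes N}(g)$ in distribution, jointly over finitely many $g$. The case $N=1$ is (i).

For (ii), take
$$g(x_{1:N},\theta_{1:N})=\inf_{m\in\mathcal M_0}\max_{i\le N}\|m(x_i)-\theta_i\|.$$
This function is measurable in $x$ and 1-Lipschitz in $\theta$. By our assumption on traces, it vanishes exactly when $\theta_{1:N}\in\mathcal M(x_{1:N})$. All atoms of $\nu_n$ lie on the graph of the single mechanism $m_n$, so $\nu_n^{\otimes N}(g)=0$. Hence $\mu^{\otimes N}(g)=0$ almost surely, simultaneously for all $N$. □

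*Proof of Theorem 3.2(b).* Assume $2\varepsilon_n/\pi\le\alpha$, since otherwise the output is constant and hence fair. Every plausible $m$ then has $q_{\nu_m}(b)\ge\pi/2$ for all cells. So step 4 is well defined, and it accepts $h_{\rm const}$.

**Validity.** Let $m^*$ be the true mechanism. Consider the following averages, for $i,l\le n$ and all $k,b$:

- the coordinates of $\nu_{m^*}(c)$;
- $p_{\nu_{m^*}}(F_l)$, $q_{\nu_{m^*}}(\psi\in E_l)$, and the corresponding observed frequencies;
- the numerators $\nu_{m^*}(w\eta'(b)h^{(i)}_k)$.

These are $O(n)$ averages of bounded i.i.d. variables. By Hoeffding's inequality, all are within $\varepsilon_n/4$ of their means, except with probability $Ce^{-\sqrt n/C}$.

On this event, choose $m\in\mathcal M_0$ so close to $m^*$ on the sample that its averages are within $\varepsilon_n/2$ of the same means. Then $m$ is plausible.

Each conditional expectation in $V_q(h^{(i)})$ is a ratio $x/y$ with $y\ge\pi$. Its estimate under $q_{\nu_m}$ is a ratio $\hat x/\hat y\in[0,1]$. We have
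$$\Big|\frac{\hat x}{\hat y}-\frac xy\Big|\le\frac{|\hat x-x|+|\hat y-y|}{y},\tag{3}$$
which is at most $\varepsilon_n/\pi$. So every accepted classifier satisfies $V_q\le\alpha$.

**Optimality.** Fix $\epsilon>0$. Every $q'\in\overline{\mathcal Q}$ has $q'_X\le\gamma p_X$ and cell masses at least $\pi$. Hence
$$|V_{q'}(h)-V_{q'}(h')|\le\frac{2\gamma}\pi\,\mathbb E_{p_X}\|h-h'\|_\infty.$$
By Fact 2.2 and density, there are $h=h^{(i)}$ and $\alpha'<\alpha$ with
$$R_p(h)\le R^*(\overline{\mathcal Q})+\epsilon,\qquad\sup_{q'\in\overline{\mathcal Q}}V_{q'}(h)<\alpha'.\tag{4}$$

We claim that $h$ is accepted with probability tending to one. Suppose not. Then along a subsequence, with probability at least some $\beta>0$, there is a plausible $m$ with $V_{q_{\nu_m}}(h)\ge\alpha'$. Let $m_n$ be the first such element of $\mathcal M_0$, or a fixed element if there is none. Let $\mu$ be the limit given by Lemma B.1.

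For an integer $L\ge2/\pi$, let $\mathcal F_L$ be the set of laws $\nu$ such that

- $\nu(c)$ is within $1/L$ of $\mathcal D$;
- $|p_\nu(F_l)-p(F_l)|\le1/L$ and $|q_\nu(\psi\in E_l)-q(\psi\in E_l)|\le1/L$ for all $l\le L$;
- $V_{q_\nu}(h)\ge\alpha'$.

This is a closed condition on finitely many integrals of regular functions, since the first item keeps all denominators at least $\pi/2$. The observed frequencies converge, so $\liminf_n\mathbb P(\nu_n\in\mathcal F_L)\ge\beta$ along the subsequence. The portmanteau theorem gives $\mathbb P(\mu\in\mathcal F_L)\ge\beta$.

The sets $\mathcal F_L$ decrease. So with probability at least $\beta$, the law $\mu$ lies in all of them and is interpolable. Such a law has $\mu(c)\in\mathcal D$. It also has $p_\mu=p$ and $\psi\sharp q_\mu=\psi\sharp q$, because these measures agree on generating algebras. Thus $q_\mu\in\overline{\mathcal Q}$ and $V_{q_\mu}(h)\ge\alpha'$. This contradicts (4), and proves the claim.

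By Hoeffding's inequality, the empirical risks of $h^{(1)},\dots,h^{(n)}$ converge uniformly in probability. Hence $\limsup_n\mathbb E[R_p(\hat h_n)]\le R^*(\overline{\mathcal Q})+\epsilon$ for every $\epsilon>0$. Part (a) gives the matching lower limit. □

## C PROOFS FOR SECTIONS 3.2 AND 3.3

*Proof of Corollary 3.3.* The chain rule gives $D_{\rm KL}(p\|q')=\mathrm{cov}(q')+\mathrm{con}(q')$.

Let $q'=q_\mu\in\overline{\mathcal Q}$. Define two laws of $(X,\theta,S)$ by $P=\mu(dx,d\theta)\,\eta_s$ and $Q=\mu(dx,d\theta)\,w\eta'_s$. Their $(X,S)$-marginals are $p$ and $q'$. The bounds $1/\gamma\le dQ/dP\le\gamma$ pass to marginals, so $q'\in\mathcal P$. By data processing,
$$\mathrm{cov}(q')\le D_{\rm KL}(P_{X,\theta}\|Q_{X,\theta})=\mathbb E_\mu[-\ln w]\le\rho_{\rm cov},$$
$$D_{\rm KL}(p\|q')\le D_{\rm KL}(P\|Q)=\mathbb E_\mu[-\ln w]+\mathbb E_\mu[D_{\rm KL}(\eta\|\eta')]\le\rho_{\rm cov}+\rho_{\rm con}.$$
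This proves one inclusion.

Conversely, let $q'$ belong to the stated set, and write $v=dq'/dp$. Draw $(X,S)\sim p$ and, using an independent coin, set
$$\theta=\begin{cases}(\delta_S,\ \delta_S,\ v(X,S))&\text{with probability }t,\\ \big(p_{S|X},\ q'_{S|X},\ \tfrac{dq'_X}{dp_X}(X)\big)&\text{with probability }1-t.\end{cases}$$
Let $\mu$ be the law of $(X,\theta)$. Each branch takes values in $\Theta$ and induces source $p$ and target $q'$. The budgets used are
$$\mathbb E_\mu[-\ln w]=\mathrm{cov}(q')+t\,\mathrm{con}(q'),\qquad\mathbb E_\mu[D_{\rm KL}(\eta\|\eta')]=(1-t)\,\mathrm{con}(q').$$
Choose $t\in[0,1]$ with $t\,\mathrm{con}(q')=(\mathrm{con}(q')-\rho_{\rm con})_+$. Then both budgets hold.

Finally, i.i.d. draws from a non-atomic $p_X$ are almost surely distinct, so $\mu$ is interpolable. The construction uses only labels that can occur with $X$ under $p$, so it also works in the attribute-aware setting. □

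*Proof of Proposition 3.4.* Let $\mu$ be interpolable. Almost surely, an infinite i.i.d. sequence $(X_i,\theta_i)$ from $\mu$ is dense in the support of $\mu$, and each initial segment is interpolated by some $m_N\in\mathcal M$. By the Arzelà–Ascoli theorem, a subsequence of $(m_N)$ converges pointwise to some $m\in\mathcal M$. The graph of $m$ is closed and contains the whole sequence, so it contains the support of $\mu$. Thus $\theta=m(X)$ almost surely. If also $\mu(c)\in\mathcal D$, then $\mu$ comes from an ordinary instance. □

*Proof of Example 2.* Let $v=dq'/dp$ be as in Example 1, and let $\mu$ be the law of $(X,(\delta_S,\delta_S,v))$ under $p$. Then $\mu(c)\in\mathcal D$, $p_\mu=p$ and $q_\mu=q'$. The law of $c(\theta)$ does not depend on $d$.

Write $\mathrm{dist}(u,u')=\|u-u'\|_1/d$. By Hoeffding's inequality, $N$ draws of $U$ are pairwise at distance at least $1/4$, except with probability $N^2e^{-d/8}$. On that event, fix any $\theta_0$ in the convex set $\Theta\cap\{\eta=\eta'\}$, which has diameter at most $\gamma$. Define
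$$m(y,u)=\theta_0+\sum_i\big(1-8\,\mathrm{dist}(u,U_i)\big)_+(\theta_i-\theta_0).$$
At most one term of the sum is nonzero at any point, and $m(X_i)=\theta_i$.

This mechanism is $8\gamma$-Lipschitz. The only case needing a check is when $u$ and $u'$ activate different terms. Then the two coefficients sum to at most $8\,\mathrm{dist}(u,u')$, by the triangle inequality.

With $N=\lfloor e^{d/20}\rfloor$ we get $\beta_N\le e^{-d/40}$. Theorem 3.5 gives $V_{q'}(\bar h)\le\alpha+\delta+o(1)$, and the first inequality in (1) finishes the proof. □

*Proof of Theorem 3.6.* Let $\bar h(x_0)=\mathbb E[\hat h(x_0,U)]$, where the learner is trained on $p$ and $U$ is uniform. Then $R_p(\bar h)=\mathbb E[R_p(\hat h)]$. The $(X_0,S)$-marginal of any member of $\mathcal J_\rho(p)$ lies in $\mathcal J_\rho(p_0)$. By Fact 2.2, it therefore suffices to prove that
$$\limsup_{d\to\infty}\ \sup_{q'\in\mathcal J_\rho(p_0)}V_{q'}(\bar h)\le\alpha+\delta.\tag{5}$$
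For each $d$, choose any $q'=vp_0\in\mathcal J_\rho(p_0)$ and any index $j=(k,z,a,a')$. Fix $t\in(0,1)$.

**Step 1: encoding the weight in $U$.** The weight $v_t=(1-t)v+t$ has mean one, and $\mathbb E[-\ln v_t]\le(1-t)\rho$ by convexity. It takes values in
$$[v_-,v_+]=[(1-t)/\gamma+t,\ (1-t)\gamma+t]\subset(1/\gamma,\gamma).$$
For an integer $L$, choose bits $b_1,\dots,b_L$, depending on $(x_0,s)$, such that $v_-+(v_+-v_-)\sum_l2^{-l}b_l$ is within $\gamma2^{-L}$ of $v_t$.

Split $U$ into blocks $U_1,\dots,U_L$ of length $r=\lfloor d/L\rfloor$, and keep any leftover bits uniform. Fix a noise rate $\epsilon_0$ and a secret $\sigma\ne0$. Define $p_\sigma$ as follows. Draw $(X_0,S)\sim p_0$. Then draw each $U_l$ independently, as the input of an LPN sample conditioned on its label being $b_l(X_0,S)$. Let
$$W(u)=v_-+(v_+-v_-)\sum_{l\le L}2^{-l}\big(\langle\sigma,u_l\rangle\bmod2\big).$$
Each parity differs from $b_l$ with probability $\epsilon_0$, so
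$$\mathbb E_{p_\sigma}|W-v_t|\le\xi:=\gamma(2^{-L}+L\epsilon_0).$$

Put $w=W/\mathbb E_{p_\sigma}W$. Since $|\mathbb EW-1|\le\xi$, and $\ln$ is $\gamma$-Lipschitz on $[1/\gamma,\gamma]$,
$$\mathbb E_{p_\sigma}[-\ln w]\le(1-t)\rho+(\gamma+1)\xi.$$
Choose $L$ and then $\epsilon_0$, depending only on $t,\gamma,\rho$, so that this is at most $\rho$, so that $w\in[1/\gamma,\gamma]$, and so that $\xi\le t$.

For integers $0\le x\le r$,
$$x\bmod2=(x)_++2\sum_{i=1}^{r-1}(-1)^i(x-i)_+.$$
So $w$ is a one-hidden-layer ReLU network of width $Lr\le d$. The learner is therefore valid for the source $p_\sigma$ and the target $wp_\sigma$. When it is trained on $p_\sigma$,
$$\mathbb E[\Delta_j(\hat h;wp_\sigma)]\le\alpha+\delta.$$
Moreover, $\mathbb E_{p_\sigma}|w-v|\le\xi+\xi+2t\le4t$, and both $wp_\sigma$ and $vp_\sigma$ have cell masses at least $\pi$. By (3),
$$\mathbb E[\Delta_j(\hat h;vp_\sigma)]\le\alpha+\delta+16t/\pi.\tag{6}$$

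**Step 2: a distinguisher.** Draw $n$ labeled points from $p_0$, one from $q'(\cdot\mid a,z)$, and one from $q'(\cdot\mid a',z)$. For each point and each $l$, inspect $d$ fresh challenge samples, and let $U_l$ be the input of the first one whose label is $b_l$. Such samples exist except with probability $o(1)$. Train on the first $n$ points and predict on the last two. Output the difference between the indicators that the two predictions equal $k$.

If the challenge consists of LPN samples, then $\sigma\ne0$ except with probability $2^{-r}$. Up to $o(1)$, the mean output is then the left side of (6), averaged over $\sigma$. If the challenge is uniform, all blocks are uniform and independent of the points. The mean output is then $\Delta_j(\bar h;q')+o(1)$.

The draws from $p_0$ and $q'$ are independent of the challenge. By averaging, we can fix them and their bits without decreasing the gap between the two means. What remains is a circuit of size polynomial in $r$. By LPN,
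$$\limsup_d\Delta_j(\bar h;q')\le\alpha+\delta+16t/\pi.$$
The sequences of $q'$ and $j$ were arbitrary. Letting $t\to0$ proves (5). □

## D PROOFS FOR SECTION 4.2

Let $\Phi_j(H,B)$ be the supremum of (2) over feasible weights. If $v$ is a feasible weight on a larger probability space, then $\mathbb E[v\mid H,B]$ is feasible by Jensen's inequality, and gives the same value. So $\Phi_j$ depends only on the law of $(H,B)$, and
$$\overline V(h):=\sup_{q'\in\mathcal J_\rho(p)}V_{q'}(h)=\max_j\Phi_j(h_k(X),B).$$
Define the *cost* between $(H,B)$ and $(H',B')$ to be $|H-H'|$ if $B=B'$, and $1$ otherwise.

**Lemma D.1.** *Suppose that $(H,B)$ and $(H',B')$ are coupled with expected cost at most $e$. Suppose also that $\mathbb P(B=b)>0$ and $\mathbb P(B'=b)\ge\pi_0$ for all cells. For any feasible weight on the coupling space, the two weighted disparities differ by at most $\Lambda e$. Consequently, $|\Phi_j(H,B)-\Phi_j(H',B')|\le\Lambda e$.*

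*Proof.* Let $\bar H$ and $\bar H'$ be the $v$-weighted means of $H$ on $\{B=b\}$ and of $H'$ on $\{B'=b\}$. Since $\mathbb E[v(H-\bar H)\mathbb 1\{B=b\}]=0$,
$$\bar H'-\bar H=\frac{\mathbb E\big[v\big((H'-\bar H)\mathbb 1\{B'=b\}-(H-\bar H)\mathbb 1\{B=b\}\big)\big]}{\mathbb E[v\mathbb 1\{B'=b\}]}.$$
The numerator is at most $\gamma e$ in absolute value, and the denominator is at least $\pi_0/\gamma$. Add the bounds for the two cells. □

*Proof of Theorem 4.1.*

**Validity.** The classifier $h^\circ$ is independent of the labeled sample. Number the cells $0,\dots,|\mathcal B|-1$, and encode $(h_k^\circ(X),B)$ by the real number $2B+h^\circ_k(X)$. The distance between two codes is at least the cost.

The Dvoretzky–Kiefer–Wolfowitz inequality states that an empirical distribution function has uniform error above $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). Integrate this error over $[0,2|\mathcal B|]$ and use the quantile coupling. With probability $1-\delta$, for every $k$, the empirical and true laws can be coupled at expected cost at most $e_n$.

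Rounding adds at most $\tau$ to the cost. By Lemma D.1, unless the algorithm has returned $h_{\rm const}$,
$$\overline V(h^\circ)\le V^+\le\overline V(h^\circ)+\tau+2\Lambda(\tau+e_n).\tag{7}$$
Fact 2.2 now gives $\overline V(\hat h)\le\alpha$. Every target of the model lies in $\mathcal J_\rho(p)$, so the algorithm is valid.

**Risk.** Put $e=e_\eta+\tau$. We may assume $e,e_n\le\pi_0/2$, since otherwise the claimed bound exceeds one.

Each histogram has $O(|\mathcal B|/\tau)$ bins. With the stated batch size, with probability $1-\delta$, every histogram in step 1 is within total variation $\tau$ of its population version. We work on this event and the one above. The algorithm then does not stop early.

Fix a round $t$ and a class $k$. Let $(X,B)\sim p$, let $\tilde B\sim\hat\eta(X)$, and let $(\hat H,\hat B)$ follow the histogram. We can couple them so that, except with probability $e$,
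$$B=\tilde B=\hat B\quad\text{and}\quad\hat H=\lfloor h^t_k(X)\rfloor_\tau.$$
The expected cost between $(\hat H,\hat B)$ and $(h^t_k(X),B)$ is at most $2e$. Applying Lemma D.1 for every $k$ gives
$$\overline V(h^t)\le\widehat V^t+3\Lambda e.\tag{8}$$

Now take the class $k$ selected in this round. The variable $\hat v=v(\hat H,\hat B)$ is a feasible weight. For any classifier $h$, compare $\mathbb E\langle u^t,h\rangle$ with the $\hat v$-weighted disparity of $(h_k(X),B)$. Corresponding numerators differ by at most $\gamma e$, and so do corresponding denominators. Also $M_b,M_{b'}\ge\pi_0/(2\gamma)$. By (3), the two quantities differ by at most $4\Lambda e$.

That weighted disparity is at most $\overline V(h)$. For $h=h^t$, it is within $2\Lambda e$ of $\widehat V^t$, by Lemma D.1. Hence
$$\mathbb E\langle u^t,h\rangle\le\overline V(h)+4\Lambda e,\qquad\mathbb E\langle u^t,h^t\rangle\ge\widehat V^t-6\Lambda e.\tag{9}$$

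Define the convex function $F(h)=R_p(h)+(\overline V(h)-\alpha)_+/\alpha$, and let $h^*$ be any classifier with $\overline V(h^*)\le\alpha$. If $\widehat V^t\le\alpha$, use (8). Otherwise, use (8) and (9). In both cases,
$$F(h^t)-R_p(h^*)\le\mathbb E\langle g^t,h^t-h^*\rangle+2e_r+13\Lambda e/\alpha.$$

We have $\|g^t(x)\|_\infty\le\Gamma$. For losses in $[-\Gamma,\Gamma]$, exponential weights with our step size has average regret at most $\Gamma\sqrt{2\ln K/T}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Apply this bound at each $x$, integrate, and use the convexity of $F$:
$$F(h^\circ)\le R_p(h^*)+2e_r+13\Lambda e/\alpha+\sqrt2\,\Gamma\tau.$$

Finally, $1-s\le(V^+-\alpha)_+/\alpha$. By Fact 2.2 and (7),
$$R_p(\hat h)\le F(h^\circ)+\frac{\tau+2\Lambda(\tau+e_n)}\alpha.$$
Taking the infimum over $h^*$ and using $|\mathcal B|\le1/\pi$ gives the stated bound. □
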